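# Spectral Rigidity and Square-Root Acceleration of Heavy-Ball Q-Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the transition kernels on which heavy-ball momentum improves the rate of Q-value iteration (QVI) by more than a constant factor. Momentum is known to give the rate $1-\Theta(\sqrt{1-\gamma})$ when evaluating a reversible policy. For control, we prove a dichotomy for the joint spectral radius (JSR) of the associated switched linear system. If all policies have the same real spectrum, the optimal JSR is exactly $1-\sqrt{1-\gamma}$. Otherwise it is $1-\Theta(1-\gamma)$, even if every policy is reversible. The condition can be tested in polynomial time. The same dichotomy of orders holds for actual greedy trajectories at each fixed step-size outside a discrete set. This set is empty for almost every kernel, but a two-state example shows that it cannot be omitted.

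## 1 Introduction

Q-value iteration (QVI) solves a discounted Markov decision process (MDP) at rate $\gamma$, which is slow for long horizons. Its heavy-ball variant is

$$
Q_{k+1}=Q_k+\alpha(F(Q_k)-Q_k)+\eta(Q_k-Q_{k-1}),\qquad Q_{-1}=Q_0, \tag{1.1}
$$

where $F$ is the Bellman optimality operator, $0<\alpha\le1$, and $\eta\ge0$. Lee (2026a) writes (1.1) as a switched linear system (SLS). He shows that, under a projected gap condition, sufficiently small momentum strictly lowers its joint spectral radius (JSR).

That result leaves the size of the gain open. On the all-ones direction, which all modes share, the rate can be tuned down to $1-\sqrt{1-\gamma}$. The required momentum tends to one, however, so the other directions become weakly damped oscillators that policy switching may excite.

We ask for which kernels the square-root rate survives switching. The answer is that all policies must have the same real spectrum. For every other kernel, no tuning improves $1-\mathrm{JSR}$ by more than a constant factor, so no intermediate exponent occurs (Theorem 5.1).

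The JSR allows switching sequences that the greedy rule may never produce. We therefore also study (1.1) itself and show that the obstruction persists outside a discrete set of step-sizes (Theorems 6.1 and 6.2). Finally, we give an exceptional kernel on which (1.1) converges globally at a square-root rate that no JSR bound can certify (Proposition 7.1).

## 2 Related Work

Polyak (1964) introduced heavy-ball momentum and its optimal tuning for quadratics. Farahmand and Ghavamzadeh (2021) and Goyal and Grand-Clément (2023) obtain accelerated policy evaluation for reversible chains, and the latter authors relate the control problem to a JSR. Akian et al. (2022) characterize the spectra for which a Nesterov-type scheme accelerates an affine fixed-point iteration. They note that these conditions have no known nonlinear analogue for control. We provide such an analogue for the heavy-ball scheme. The harmful effect of a nonreal eigenvalue is a known fixed-policy phenomenon, and our new lower bounds concern kernels whose deterministic policies all have real spectra.

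The closest works are Lee (2026a, 2026b). From the first we take the SLS representation and the common-eigenvector block. Both give sufficient conditions for a strict improvement, whereas we determine the order of the best improvement for each kernel.

In smooth convex minimization, heavy-ball cycles were found by Lessard, Recht, and Packard (2016). Goujaud, Taylor, and Dieuleveut (2025) use cycles to rule out acceleration. Fotopoulos et al. (2026) extend this to one dimension, and Hernanz (2026) determines the optimal rate constant. These works construct an objective against a given tuning. Here the kernel is prescribed, and only the reward and the initial point can be chosen.

Several of our tools adapt classical ideas. The instability is a parametric resonance, and we use the usual symmetry argument for multipliers on the unit circle (Yakubovich and Starzhinskii 1975). Lemma A.1 adapts the sector argument of Kellogg (1972) for P-matrices. Lemma A.4 is a finite-dimensional relative of the dual action principle (Clarke and Ekeland 1980). Proposition 4.1 uses the standard shortest-cycle argument for matrices with vanishing principal minors.

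## 3 Preliminaries

### 3.1 Notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a standard basis vector, and $y^\pm:=\max\{\pm y,0\}$. The symbol $\rho$ denotes the spectral radius of a matrix or the JSR of a finite family,

$$
\rho(\mathcal H):=\lim_{k\to\infty}\max_{A_i\in\mathcal H}\|A_k\cdots A_1\|^{1/k}.
$$

We use three standard facts (Jungers 2009). Taking the convex hull preserves the JSR. A product of $N$ modes has spectral radius at most $\rho(\mathcal H)^N$. The JSR of a block triangular family is the largest JSR of its diagonal block families.

### 3.2 Discounted Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, and put $m:=|\mathcal S|$ and $n:=m|\mathcal A|$. The kernel $P\in\mathbb R^{n\times m}$ has rows $P(\cdot\mid s,a)$. For a reward $R\in\mathbb R^n$ and $\gamma\in(0,1)$,

$$
F(Q):=R+\gamma PV_Q,\qquad V_Q(s):=\max_aQ(s,a),
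$$

and $Q^\star$ is the fixed point of $F$. A stochastic policy $\mu$ defines $(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a)$. Set

$$
P^\mu:=\Pi^\mu P,\qquad \chi_\mu(\lambda):=\det(\lambda I-P^\mu).
$$

The characteristic polynomial of $P\Pi^\mu$ is then $\lambda^{n-m}\chi_\mu(\lambda)$. The set of deterministic policies is $\Theta$.

### 3.3 Switching System and Convergence Rates

The heavy-ball modes are

$$
A_\mu^{\rm HB}:=\begin{bmatrix}(1-\alpha+\eta)I+\alpha\gamma P\Pi^\mu&-\eta I\\ I&0\end{bmatrix},\qquad
\mathcal A^{\rm HB}:=\{A_\pi^{\rm HB}:\pi\in\Theta\}.
$$

Each step of (1.1) multiplies $(Q_k-Q^\star,Q_{k-1}-Q^\star)$ by some $A_\mu^{\rm HB}$, and every such matrix is in the convex hull of $\mathcal A^{\rm HB}$ (Lee 2026a). The eigenvalues of $A_\mu^{\rm HB}$ are the roots of

$$
z^2-(1-\alpha+\eta+\alpha\gamma\lambda)z+\eta=0, \tag{3.1}
$$

where $\lambda$ ranges over the eigenvalues of $P\Pi^\mu$. The companion matrix of (3.1) at $\lambda=1$ is the common-eigenvector block $C_\eta^-$.

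The following rate measures only the trajectories that (1.1) generates.

**Definition 3.1.** The *greedy rate* is

$$
\rho_{\rm gr}:=\sup_{R}\ \limsup_{k\to\infty}\ \sup_{Q_{-1}=Q_0\ne Q^\star}\left(\frac{\|Q_k-Q^\star\|_\infty}{\|Q_0-Q^\star\|_\infty}\right)^{1/k}.
$$

Both rates depend only on $(P,\alpha,\eta,\gamma)$. The next lemma collects elementary bounds. Proofs of the statements in the main text are in Appendix B.

**Lemma 3.1.**

1. $\rho(C_\eta^-)\le\max_{\pi\in\Theta}\rho(A_\pi^{\rm HB})\le\rho_{\rm gr}\le\rho(\mathcal A^{\rm HB})$.
2. $\rho(C_\eta^-)\ge\max\{\sqrt\eta,\ 1-\sqrt{\alpha(1-\gamma)}\}$. If $\eta<1$, then also
$$
1-\rho(C_\eta^-)\le\frac{2\alpha(1-\gamma)}{1-\eta}. \tag{3.2}
$$
3. If both roots of (3.1) lie in the open unit disc, then $\alpha\gamma|\operatorname{Im}\lambda|\le1-\eta$.

## 4 Spectrally Rigid Kernels

We first introduce the property that decides acceleration.

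**Definition 4.1.** The kernel $P$ is *rigid* if $\chi_\pi$ is the same for all $\pi\in\Theta$ and has only real roots.

Although there are exponentially many policies, rigidity has a simple test. Fix $\pi_0\in\Theta$ and put $d_{s,a}^\top:=P(\cdot\mid s,a)-P(\cdot\mid s,\pi_0(s))$. The *influence graph* on $\mathcal S$ has an edge $s\to s'$, possibly a loop, if

$$
d_{s,a}^\top(P^{\pi_0})^je_{s'}\ne0\quad\text{for some }a\text{ and some }0\le j<m.
$$

Thus an edge means that a single deviation at $s$ changes the probability of being at $s'$ at some later time.

**Proposition 4.1.** The following are equivalent.

1. The polynomial $\chi_\pi$ does not depend on $\pi\in\Theta$.
2. The influence graph is acyclic.
3. In a common basis, the matrices $P\Pi^\pi$ are block triangular with diagonal blocks independent of $\pi$.

Consequently, rigidity of a rational kernel is decidable in polynomial time.

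Finite-horizon problems with an absorbing terminal state are rigid. For an irreducible example, let $P^{\pi_0}=\mathbf 1\nu^\top$ with $\nu>0$. Let every other action at $s$ redistribute probability only among the states $s'>s$, keeping all entries positive.

A nonrigid kernel is of **type I** if some $\chi_\pi$ has a nonreal root. Otherwise, changing actions one state at a time gives policies $\pi_0,\pi_1$ that differ at a single state $s$ and have different characteristic polynomials. Write

$$
P^{\pi_1}=P^{\pi_0}+e_sd^\top,\qquad \frac{\chi_{\pi_1}}{\chi_{\pi_0}}=\frac{q_1}{q_0},
$$

where $q_0,q_1$ are coprime and monic of degree $r\ge1$, with roots in $[-1,1]$. We label the policies so that $q_0(1)\ne0$. The pair has one of two types.

- **Type II:** $q_0q_1<0$ on some interval $J=[x_0-2\delta,x_0+2\delta]\subset(-1,1)$ with $\delta>0$.
- **Type III:** $q_0q_1\ge0$ on $\mathbb R$. By coprimality, $q_0=p_0^2$ and $q_1=p_1^2$ for real polynomials $p_0,p_1$.

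## 5 The JSR Dichotomy

We now determine the order of the optimally tuned JSR for every kernel.

**Theorem 5.1.**

1. If $P$ is rigid, then for all $\alpha$ and $\gamma$,
$$
\min_{\eta\ge0}\rho(\mathcal A^{\rm HB})=\min_{\eta\ge0}\rho_{\rm gr}=1-\sqrt{\alpha(1-\gamma)}.
$$
Both minima are attained at $\eta=(1-\sqrt{\alpha(1-\gamma)})^2$.
2. If $P$ is not rigid, there is a constant $K$, depending only on $P$, such that
$$
\rho(\mathcal A^{\rm HB})\ge1-K(1-\gamma)\qquad\text{for all }\alpha\in(0,1],\ \eta\ge0,\ \gamma\in(0,1).
$$
Given a pair of type II, one can take $K=144r/\delta^2$.

Standard QVI has JSR $\gamma$. The optimal value of $1-\rho(\mathcal A^{\rm HB})$ is therefore either exactly $\sqrt{1-\gamma}$ or of order $1-\gamma$. In particular, it is not enough that each policy can be evaluated at the accelerated rate.

## 6 The Dichotomy for Greedy Trajectories

A lower bound on the JSR does not by itself show that the algorithm is slow. We next transfer the obstruction to (1.1).

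**Definition 6.1.** A step-size $\alpha_0\in(0,1]$ is *blocked* if $\rho_{\rm gr}\ge1$ for all admissible $(\alpha,\eta,\gamma)$ sufficiently close to $(\alpha_0,1,1)$.

**Theorem 6.1.** Let $P$ be nonrigid. For every $\underline\alpha>0$, all but finitely many step-sizes in $[\underline\alpha,1]$ are blocked. For each compact set $\mathcal I$ of blocked step-sizes, there is a constant $K$ such that

$$
\rho_{\rm gr}\ge1-K(1-\gamma)\qquad\text{for all }\alpha\in\mathcal I,\ \eta\ge0,\ \gamma\in(0,1).
$$

In type II, every deterministic mode is stable when $\eta<1$, so the failure is caused entirely by switching. The proof constructs a reward and a point $Q_{-1}=Q_0$, both depending on the parameters. From that point, the greedy policy switches periodically between $\pi_0$ and $\pi_1$, and $Q_k$ does not converge.

For typical kernels there is no exceptional step-size.

**Theorem 6.2.** Let $m\ge2$ and $|\mathcal A|\ge2$. Prescribe for each $(s,a)$ a support containing $s$ and at least one other state. For Lebesgue-almost every kernel with these supports, every step-size is blocked, and

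$$
\sup_{0<\alpha\le1,\ \eta\ge0}(1-\rho_{\rm gr})=o\big(\sqrt{1-\gamma}\big)\qquad\text{as }\gamma\to1.
$$

This includes almost every controlled birth–death chain, although all its policies are reversible.

## 7 Examples

### 7.1 A Reversible Kernel with a Cycle

The two-state example of Lee (2026a) has $P(1\mid1,1)=0.5027$, $P(1\mid1,2)=0.7461$, $P(1\mid2,1)=0.5617$, and $P(1\mid2,2)=0.4418$. A large speed-up is reported there for $\alpha=1$, $\gamma=0.95$, and $\eta=0.60\approx(1-\sqrt{1-\gamma})^2$.

The policies $(1,1)$ and $(2,1)$ give $q_0=\lambda+a$ and $q_1=\lambda-a'$, with $a=0.059$ and $a'=0.1844$. This pair has type II. At $\alpha=\eta=\gamma=1$, the reduced system of Appendix A.2 becomes

$$
y_{k+1}-y_k+y_{k-1}=\max\{-ay_k,a'y_k\}+\kappa,
$$

where $y_k$ is the difference of the two Q-values at state 1 and $\kappa$ is set by the reward. Take $w:=(a-a'+aa')/(2-a)<0$ and $\kappa:=w-aa'$. Substitution shows that $(a,w,-a',-a',w,a)$ is a cycle. Its period matrix is similar to

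$$
\begin{bmatrix}1+a'&-1\\1&0\end{bmatrix}^2\begin{bmatrix}1-a&-1\\1&0\end{bmatrix}^4,
$$

which has determinant $1$ and trace $2.018\ldots$. By Lemma A.3, $\alpha=1$ is blocked. For every $\gamma$ close enough to one, the tuning $\eta=(1-\sqrt{1-\gamma})^2$ therefore fails to converge on this kernel for some reward and initial point.

### 7.2 An Exceptional Kernel

Consider two states and two actions. At state 1, action 1 stays and action 2 moves to state 2. At state 2, both actions move to state 1. The spectra are $\{1,0\}$ and $\{1,-1\}$, so every tuning has JSR at least $1-K(1-\gamma)$.

**Proposition 7.1.** For this kernel, $\alpha=1$ and $\eta=1-\sqrt{1-\gamma}$ give

$$
\rho_{\rm gr}\le1-\tfrac15\sqrt{1-\gamma}\qquad\text{for every }\gamma\in(0,1).
$$

Hence the exceptional set in Theorem 6.1 can be nonempty, and the JSR can overestimate the convergence time quadratically. In this example the undamped recursion reduces to $x_{k+1}+x_{k-1}=\max\{x_k,\mathrm{const}\}$, the tropical form of the integrable Lyness equation (see Northshield 2020). This suggested the example, but the proof is direct.

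## 8 Conclusion

Heavy-ball QVI has a square-root JSR exactly on spectrally rigid kernels and gains at most a constant factor on all others. Greedy trajectories obey the same dichotomy at each step-size outside a discrete set. We have not classified the exceptional step-sizes. We also do not determine the exact greedy rate when $\alpha\to0$ together with $1-\gamma$. In that regime our bounds exclude only the square-root rate.

## Appendix A: Auxiliary Facts

Throughout this appendix, $\pi_0,\pi_1$ is a pair of type II or III.

### A.1 A Zero-Free Sector

For $z\ne0$, equation (3.1) reads $\lambda=\Lambda(z)$, where

$$
\Lambda(z):=\frac{z+\eta z^{-1}-(1-\alpha+\eta)}{\alpha\gamma}.
$$

**Lemma A.1.** Suppose $\rho(\mathcal A^{\rm HB})<1$, $z^N=1$, and $\lambda=\Lambda(z)$. Then $q_0(\lambda)+wq_1(\lambda)\ne0$ for every complex $w\ne0$ with $|\arg w|<\pi/N$.

*Proof.* Put $A(t):=(1-t)A_{\pi_0}^{\rm HB}+tA_{\pi_1}^{\rm HB}$. The two modes differ by a matrix of rank at most one. Hence

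$$
D(t_1,\dots,t_N):=\det\big(I-A(t_N)\cdots A(t_1)\big)
$$

is affine in each variable. It is positive on $\{0,1\}^N$, since each such product is real with spectral radius below one. For $t=w/(1+w)$,

$$
D(t,\dots,t)=(1+w)^{-N}\sum_{\sigma\in\{0,1\}^N}D(\sigma)\,w^{\sigma_1+\dots+\sigma_N}.
$$

The summands lie in a sector of angle less than $\pi$, so the sum is nonzero. Thus $z$ is not an eigenvalue of $A(t)$. By (3.1), $\lambda$ is not a root of $(1-t)\chi_{\pi_0}+t\chi_{\pi_1}$, the characteristic polynomial of $P^{\pi_0}+te_sd^\top$. ∎

### A.2 The Reduced System

For a sequence $(x_k)_{k\ge0}$, define

$$
(\mathcal Lx)_k:=\frac{x_{k+1}+\eta x_{k-1}-(1-\alpha+\eta)x_k}{\alpha\gamma},\qquad x_{-1}:=x_0.
$$

Then (1.1) is the equation $\gamma\mathcal LQ=F(Q)$. We use the same formula for two-sided sequences. The operator at $\eta=\gamma=1$ is denoted by $\mathcal L_\alpha$, so that

$$
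(\mathcal L_\alpha x)_k=x_k+(x_{k+1}-2x_k+x_{k-1})/\alpha.
$$

Let $G_i\in\mathbb R^{r\times r}$ be the companion matrix of $q_i$, with ones on the superdiagonal. Then $G_1=G_0+e_rc^\top$, where $c$ is the coefficient vector of $q_0-q_1$. The *reduced system* with offset $b\in\mathbb R$ is

$$
\mathcal LX=G_0X+e_ry^+,\qquad y:=c^\top X+b. \tag{A.1}
$$

If $\xi$ is the first coordinate of $X$, this is equivalent to $X=(\xi,\mathcal L\xi,\dots,\mathcal L^{r-1}\xi)$ together with

$$
q_0(\mathcal L)\xi=y^+,\qquad y=(q_0-q_1)(\mathcal L)\xi+b. \tag{A.2}
$$

**Lemma A.2.** Let $X$ solve (A.1) for $k\ge0$, with $X_{-1}=X_0$. There is a sequence $W_k\in\mathbb R^m$ with

$$
\mathcal LW=P^{\pi_0}W+e_sy^+,\qquad y=d^\top W+b. \tag{A.3}
$$

Let $R$ equal $0$ on the actions of $\pi_0$, $b$ at $(s,\pi_1(s))$, and $-B$ elsewhere. As long as $\|W_k\|_\infty\le B/2$, the sequence $Q_k:=R+PW_k$ satisfies (1.1), and $y_k=Q_k(s,\pi_1(s))-Q_k(s,\pi_0(s))$.

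*Proof.* Write $\chi_{\pi_i}=fq_i$. Solve $f(\mathcal L)\zeta=\xi$ recursively, and put $W:=\operatorname{adj}(\mathcal LI-P^{\pi_0})e_s\,\zeta$. The adjugate identity and

$$
d^\top\operatorname{adj}(\lambda I-P^{\pi_0})e_s=\chi_{\pi_0}(\lambda)-\chi_{\pi_1}(\lambda)
$$

give (A.3). Under the bound on $W_k$, no action with reward $-B$ has a larger Q-value than the action of $\pi_0$. Hence $V_{Q_k}=P^{\pi_0}W_k+e_sy_k^+=(\mathcal LW)_k$. Since $\gamma\mathcal L$ fixes constant sequences, $\gamma(\mathcal LQ)_k=R+\gamma PV_{Q_k}$. ∎

### A.3 Persistence of Cycles

Call a two-sided sequence *$N$-symmetric* if it is $2N$-periodic and $x_{-1-k}=x_k$. For an $N$-symmetric pattern $\sigma_k\in\{0,1\}$, consider

$$
(\mathcal LX)_k=G_{\sigma_k}X_k+b\sigma_ke_r. \tag{A.4}
$$

This agrees with (A.1) whenever $y_k^+=\sigma_ky_k$. The *multipliers* of $\sigma$ are the eigenvalues of the $2N$-step transition matrix of the homogeneous equation, acting on $(X_0,X_{-1})$.

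**Lemma A.3.** Suppose that (A.1), with $\mathcal L=\mathcal L_{\alpha_0}$, has an $N$-symmetric solution for which $y$ takes both signs and never vanishes. Let $\sigma$ be the indicator of $y>0$, and suppose that its multipliers are simple and different from $1$. Then $\alpha_0$ is blocked.

*Proof.* Take $(\alpha,\eta,\gamma)$ near $(\alpha_0,1,1)$. By Lemma 3.1, we may assume $\eta<1$. Since $1$ is not a multiplier, (A.4) has a periodic solution $X^*$ close to the given one. In particular, $X_0^*-X_{-1}^*$ is small. We correct $X^*$ by a uniformly small homogeneous solution $w$ to obtain $X_{-1}=X_0$.

The substitution $w_k=\eta^{k/2}v_k$ gives

$$
v_{k+1}+v_{k-1}=\eta^{-1/2}\big((1-\alpha+\eta)I+\alpha\gamma G_{\sigma_k}\big)v_k.
$$

This real equation is invariant under $k\mapsto-1-k$, so its multipliers are invariant under $z\mapsto1/\bar z$. A simple multiplier on the unit circle therefore stays on the circle under small parameter changes. Let $\mathcal E$ be the real spectral subspace for $|z|\le1$. It varies continuously with the parameters. Solutions starting in $\mathcal E$ satisfy $\sup_{k\ge-1}\|v_k\|\le C\|(v_0,v_{-1})\|$ with a locally uniform $C$.

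At the base parameters, consider $\partial(v_0,v_{-1}):=v_0-v_{-1}$. Swapping $v_0$ and $v_{-1}$ reverses time, so it maps the spectral subspace for $|z|>1$ into $\mathcal E$. The swap only changes the sign of $\partial$. Thus $\partial\mathcal E=\partial\mathbb R^{2r}=\mathbb R^r$. By continuity, the map $v_0-\eta^{-1/2}v_{-1}$ on $\mathcal E$ has a uniformly bounded right inverse at nearby parameters.

We can therefore choose $w$ with $w_0-w_{-1}=X_{-1}^*-X_0^*$ and with $\sup_{k\ge-1}\|w_k\|$ small. Then $X^*+w$ has the same strict sign pattern, with $|y_k|$ bounded above and away from zero. It solves (A.1) with $X_{-1}=X_0$.

For real $\lambda\in[-1,1]$, we have $|1-\alpha+\eta+\alpha\gamma\lambda|<1+\eta$. Since $\eta<1$, both roots of (3.1) lie in the open unit disc. Thus (A.3) is a stable linear recursion with bounded input, and $W$ is bounded. For large $B$, Lemma A.2 gives a trajectory of (1.1) along which $y_k$ changes sign periodically and stays away from zero. It does not converge, so $\rho_{\rm gr}\ge1$. ∎

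### A.4 Existence of Cycles

Identify the $N$-symmetric scalar sequences with $\mathbb R^N$. On this space, $\mathcal L_\alpha$ is a symmetric matrix. Its eigenvectors are $k\mapsto\cos(j\pi(k+\frac12)/N)$, with eigenvalues

$$
\lambda_j=1-\frac2\alpha\Big(1-\cos\frac{j\pi}N\Big),\qquad 0\le j<N.
$$

Call $(\alpha,N)$ *regular* if the following hold, with $\mathcal L=\mathcal L_\alpha$, for every nonconstant $N$-symmetric pattern $\sigma$.

- **(R1)** $q_0(\lambda_j)\ne0$ for all $j$.
- **(R2)** The multipliers of $\sigma$ are simple and different from $1$.
- **(R3)** The periodic solution of (A.4) with $b=1$ has $c^\top X_k+1\ne0$ for all $k$.

**Lemma A.4.** For a pair of type II, if $(\alpha,N)$ is regular and $N\ge2/(\alpha\delta)$, then $\alpha$ is blocked.

*Proof.* The $\lambda_j$ decrease from $1$ to at most $-1$ in steps of at most $2\pi/(\alpha N)<4\delta$. Hence some $\lambda_j$ with $j\ge1$ lies in $J$. The symmetric matrix

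$$
M:=q_1(\mathcal L_\alpha)\,q_0(\mathcal L_\alpha)^{-1}
$$

therefore has a negative eigenvalue with an eigenvector orthogonal to $\mathbf 1$.

Let $u$ minimize $u^\top Mu$ over the probability simplex. The negative direction excludes a minimizer in the relative interior, so $u$ has a zero entry. The optimality conditions give $b\in\mathbb R$ with

$$
v:=Mu-b\mathbf 1\ge0,\qquad u_kv_k=0\quad\text{for all }k.
$$

For $\xi:=q_0(\mathcal L_\alpha)^{-1}u$, we get $y=u-v$ and $y^+=u$, so (A.2) holds. The corresponding $X\ne0$ solves (A.4), where $\sigma$ is the nonconstant indicator of $u>0$. By (R2), $b\ne0$. By (R3) applied to $X/b$, the sequence $y$ never vanishes. Lemma A.3 now applies. ∎

**Lemma A.5.** For every sufficiently large prime $N$, the pair $(\alpha,N)$ is regular for all but finitely many $\alpha>0$.

*Proof.* Put $q_t:=(1-t)q_0+tq_1$, with companion matrix $G_t$. By coprimality, each complex number is a root of at most one $q_t$. A multiple root of $q_t$ is a root of $q_0q_1'-q_0'q_1\not\equiv0$. Hence, for all but finitely many $t$, the roots of $q_t$ are simple and different from $1$. For a large prime $N$, none of $1/N,\dots,(N-1)/N$ is an excluded value. In particular, the mean $t$ of a nonconstant pattern is not excluded.

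Regularity requires finitely many rational functions of $\alpha$ to be nonzero, with simplicity expressed by a discriminant. It therefore suffices to prove regularity for all small $\alpha>0$.

Condition (R1) holds because $\lambda_0=1$ and $\lambda_j\to-\infty$ for $j\ge1$. For the other conditions, set $h:=\sqrt\alpha$ and $Y_k:=(X_k-X_{k-1})/h$. Equation (A.4) with $b=1$ becomes

$$
Y_{k+1}=Y_k+h\big((G_{\sigma_k}-I)X_k+\sigma_ke_r\big),\qquad X_{k+1}=X_k+hY_{k+1}.
$$

Up to an affine map with coefficients $O(h^2)$, its period map is

$$
Z\mapsto Z+2Nh\left(\Omega Z+\begin{bmatrix}0\\te_r\end{bmatrix}\right),\qquad
\Omega:=\begin{bmatrix}0&I\\G_t-I&0\end{bmatrix}.
$$

The eigenvalues of $\Omega$ are $\pm\sqrt{\lambda-1}$, where $q_t(\lambda)=0$. They are distinct and nonzero, which proves (R2) for small $h$. Every $X_k$ of the periodic solution tends to $t(I-G_t)^{-1}e_r=t\mathbf 1/q_t(1)$. Thus $c^\top X_k+1\to q_0(1)/q_t(1)\ne0$, which proves (R3). ∎

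### A.5 Pairs of Type III

**Lemma A.6.** If there is a pair of type III, every $\alpha_0\in(0,1]$ is blocked.

*Proof.* Put $p:=p_0p_1$ and $L:=\mathcal L_{\alpha_0}$. The operator $L$ is bounded and self-adjoint on $\ell^2(\{0,1,\dots\})$. The eigenvalue $1$ of a stochastic matrix is semisimple, so

$$
q_0/q_1=1+d^\top(\lambda I-P^{\pi_1})^{-1}e_s
$$

has at most a simple pole at $1$. Since $q_0(1)\ne0$ and $q_1$ is a square, all roots of $p$ lie in $[-1,1)$.

We first show that

$$
\|u\|\le C\|p(L)u\|\qquad\text{for every entrywise nonnegative }u\in\ell^2. \tag{A.5}
$$

Extend sequences by $x_{-1-k}=x_k$, and let $(\mathcal Tx)_k:=(x_{k+1}+x_{k-1})/2$. For each root $\lambda$ of $p$, we have $L-\lambda=(2/\alpha_0)(\mathcal T-\cos\theta)$ with $\theta\in(0,\pi/2]$. Choose $j$ with $\cos j\theta<0$. If $T_j$ is the Chebyshev polynomial, then $T_j(\mathcal T)-\cos j\theta$ is a polynomial multiple of $L-\lambda$. It maps $u\ge0$ to a sequence with entries

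$$
\tfrac12(u_{k+j}+u_{k-j})+|\cos j\theta|\,u_k\ge|\cos j\theta|\,u_k.
$$

Multiplying these operators over all roots of $p$ proves (A.5).

Now take parameters near $(\alpha_0,1,1)$, so that $\varepsilon:=\|\mathcal L-L\|$ is small, and suppose $\rho_{\rm gr}<1$. Solve (A.1) with $b=0$ and $X_{-1}=X_0=e_1$. Apply Lemma A.2 with $B=1$, for which $Q^\star=R$. The system is positively homogeneous. On any finite horizon, a small positive multiple of $PW_k$ is therefore an error trajectory of (1.1). It follows that $PW_k$ decays exponentially, and so does $y_k=d^\top W_k$.

By (A.2), $y^+=q_0(\mathcal L)\xi$ and $y^-=q_1(\mathcal L)\xi$. Bézout's identity gives $\xi\in\ell^2$ and $\|\xi\|\le C(\|y^+\|+\|y^-\|)$, with $C$ locally uniform. Moreover,

$$
0=\langle y^+,y^-\rangle=\|p(L)\xi\|^2+O(\varepsilon)\|\xi\|^2.
$$

Since $p(L)$ commutes with $q_i(L)$, this gives $\|p(L)y^\pm\|=O(\sqrt\varepsilon)\|\xi\|$. By (A.5), $\|\xi\|=O(\sqrt\varepsilon)\|\xi\|$. For small $\varepsilon$, this contradicts $\xi_0=1$. ∎

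## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma 3.1

The first inequality in part 1 holds because $1$ is an eigenvalue of $P\Pi^\pi$. The last follows from the SLS representation.

For the middle inequality, let $R$ be $0$ on the actions of $\pi$ and $-1$ elsewhere. Then $Q^\star=R$, and near $Q^\star$ the error recursion is linear with mode $A_\pi^{\rm HB}$. Let $P\Pi^\pi v=\lambda v$, and let $z,z'$ be the roots of (3.1). Neither root equals $1$, since $\gamma\lambda\ne1$. The linear recursion started from $(v,v)$ has solution $a_kv$, where

$$
a_k-z'a_{k-1}=z^k(1-z').
$$

Hence $\limsup|a_k|^{1/k}\ge|z|$. On each finite horizon, small multiples of the real and imaginary parts of $a_kv$ are actual error trajectories. Thus $\rho_{\rm gr}\ge|z|$.

For part 2, let $z,z'$ be the roots at $\lambda=1$, ordered so that $|z'|\le\sqrt\eta\le|z|$. The remaining bounds are trivial if $|z|\ge1$. Otherwise,

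$$
\alpha(1-\gamma)=|1-z||1-z'|\ge(1-|z|)(1-\sqrt\eta),
$$

and $1-\sqrt\eta\ge\max\{1-|z|,(1-\eta)/2\}$.

For part 3, write the roots as $t_1e^{i\theta}$ and $t_2e^{-i\theta}$ with $0\le t_2\le t_1<1$. Since $t_1t_2=\eta$, we have $t_2\ge\eta$. Therefore $\alpha\gamma|\operatorname{Im}\lambda|\le t_1-t_2\le1-\eta$. ∎

### B.2 Proof of Proposition 4.1

Write $P_0:=P^{\pi_0}$. By the Cayley–Hamilton theorem, allowing all $j\ge0$ does not change the influence graph.

*(1 ⇒ 2).* Suppose that $s_1\to\dots\to s_l\to s_1$ is a shortest cycle, and let $a_i$ witness the edge leaving $s_i$. Let $\pi$ use $a_i$ at $s_i$ and follow $\pi_0$ elsewhere. Then

$$
\chi_\pi/\chi_{\pi_0}=\det(I-H),\qquad H_{ij}(\lambda):=d_{s_i,a_i}^\top(\lambda I-P_0)^{-1}e_{s_j}.
$$

A shortest cycle has no chords, so $H_{ij}\not\equiv0$ exactly when $j\equiv i+1\pmod l$. Thus $\det(I-H)=1-\prod_iH_{i,i+1}\not\equiv1$, a contradiction.

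*(2 ⇒ 3).* Number the states so that every edge increases the index, and let

$$
\mathcal K_j:=\operatorname{span}\{P_0^ie_{s'}:i\ge0,\ s'\le j\},\qquad 0\le j\le m.
$$

These spaces are $P_0$-invariant. The vector $(P^\pi-P_0)P_0^ie_{s'}$ is supported on states smaller than $s'$, so $(P^\pi-P_0)\mathcal K_j\subseteq\mathcal K_{j-1}$. Since $P\Pi^\pi P=PP^\pi$, the chain

$$
0\subseteq P\mathcal K_1\subseteq\dots\subseteq P\mathcal K_m\subseteq\mathbb R^n
$$

is invariant under every $P\Pi^\pi$. The maps induced on successive quotients do not depend on $\pi$.

*(3 ⇒ 1).* The diagonal blocks determine the characteristic polynomial.

The graph is computed with polynomially many rational matrix products. Real-rootedness of $\chi_{\pi_0}$ is decided by Sturm's theorem. ∎

### B.3 Proof of Theorem 5.1

*Part 1.* By Proposition 4.1, the heavy-ball modes are simultaneously block triangular with policy-independent diagonal blocks. Hence $\rho(\mathcal A^{\rm HB})=\rho(A_{\pi_0}^{\rm HB})$. For the stated $\eta$ and every $\lambda\in[-1,1]$,

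$$
|1-\alpha+\eta+\alpha\gamma\lambda|\le1+\eta-\alpha(1-\gamma)=2\sqrt\eta.
$$

All roots of (3.1) therefore have modulus $\sqrt\eta$. Lemma 3.1 gives the matching lower bound.

*Part 2.* Taking $K\ge2$, we may assume $\gamma\ge1/2$ and $\rho(\mathcal A^{\rm HB})<1$. Then $\eta<1$. By (3.2), it suffices to bound $(1-\eta)/\alpha$ below by a positive constant.

In type I, this follows from part 3 of Lemma 3.1. In type III, let $\mu$ be the equal mixture of $\pi_0$ and $\pi_1$. Then $\chi_\mu$ is divisible by $p_0^2+p_1^2$, which has no real root. Since $\rho(A_\mu^{\rm HB})<1$, the same argument applies.

In type II, write $\Lambda(e^{i\theta})=x(\theta)+iy(\theta)$ for $\theta\in[0,\pi]$, where

$$
x(\theta)=\frac1\gamma-\frac{(1+\eta)(1-\cos\theta)}{\alpha\gamma},\qquad y(\theta)=\frac{(1-\eta)\sin\theta}{\alpha\gamma}.
$$

The function $x$ decreases from above $1$ to below $-1$. While $x\ge-1$, we have $1-\cos\theta\le2\alpha$, and hence $\sin\theta\le2\sqrt\alpha$. On this range,

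$$
|x'(\theta)|\le8/\sqrt\alpha,\qquad 0\le y(\theta)\le4(1-\eta)/\sqrt\alpha.
$$

The set where $|x(\theta)-x_0|\le\delta$ is thus an interval of length at least $\delta\sqrt\alpha/4$. It contains a multiple $\theta$ of $2\pi/N$, where

$$
N:=\left\lceil\frac{8\pi}{\delta\sqrt\alpha}\right\rceil\le\frac{9\pi}{\delta\sqrt\alpha}.
$$

At this $\theta$, put $w:=-q_0(x+iy)/q_1(x+iy)$. The number $-q_0(x)/q_1(x)$ is positive. All $2r$ roots of $q_0q_1$ are real and at distance at least $\delta$ from $x$. Hence $|\arg w|\le2ry/\delta$, and Lemma A.1 gives

$$
\frac{\delta\sqrt\alpha}9\le\frac\pi N\le|\arg w|\le\frac{8r(1-\eta)}{\delta\sqrt\alpha}.
$$

Thus $1-\eta\ge\alpha\delta^2/(72r)$, and (3.2) yields $K=144r/\delta^2$. ∎

### B.4 Proof of Theorem 6.1

Every step-size is blocked in type I by parts 1 and 3 of Lemma 3.1, and in type III by Lemma A.6. In type II, fix a sufficiently large prime $N\ge2/(\underline\alpha\delta)$ and apply Lemmas A.4 and A.5.

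By compactness of $\mathcal I$, there is $\varepsilon>0$ such that $\rho_{\rm gr}\ge1$ whenever $\alpha\in\mathcal I$ and $\eta,\gamma>1-\varepsilon$. If $\eta\le1-\varepsilon$, then (3.2) gives $1-\rho_{\rm gr}\le2(1-\gamma)/\varepsilon$. If $\gamma\le1-\varepsilon$, the same bound is trivial. ∎

### B.5 Proof of Theorem 6.2

For almost every kernel, the positive probabilities $P(s'\mid s,a)$ with $s'\ne s$ are algebraically independent over $\mathbb Q$. Fix such a kernel and any $\alpha\in(0,1]$. We may assume that the kernel is not of type I.

Let $\mathbb K$ be the field generated by $\alpha$ and the real algebraic numbers. Its transcendence degree is at most one. After deleting one probability, say from row $(s_0,a_0)$, the others are therefore algebraically independent over $\mathbb K$. Choose two policies that avoid $(s_0,a_0)$ and differ only at a state $s\ne s_0$. Their transition matrices have different traces, so they form a pair of type II or III. By Lemma A.6, only type II remains.

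Let $\mathbf p$ list the positive off-diagonal probabilities used by this pair. For rational $\tau>0$, the substitution $\mathbf p\mapsto\tau\mathbf p$ is an automorphism of $\mathbb K(\mathbf p)$ fixing $\mathbb K$. It sends $P^{\pi_i}$ to $I+\tau(P^{\pi_i}-I)$, and hence sends $q_i$ to

$$
\tilde q_i(\lambda):=\tau^rq_i\big(1+(\lambda-1)/\tau\big).
$$

Regularity asserts that finitely many quantities obtained by field operations are nonzero. Thus $(\alpha,N)$ is regular for $(q_0,q_1)$ exactly when it is regular for $(\tilde q_0,\tilde q_1)$.

In scalar form, (A.4) reads $(q_{\sigma_k}(\mathcal L)\xi)_k=b\sigma_k$, with $c^\top X=(q_0-q_1)(\mathcal L)\xi$. Moreover, $\tilde q_i(\mathcal L_\alpha)=\tau^rq_i(\mathcal L_{\tau\alpha})$. Regularity of $(\alpha,N)$ for $(\tilde q_0,\tilde q_1)$ is therefore equivalent to regularity of $(\tau\alpha,N)$ for $(q_0,q_1)$. For a large prime $N$, Lemma A.5 gives the latter for some rational $\tau$. By Lemma A.4, $\alpha$ is blocked.

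Finally, for each $\underline\alpha>0$, Lemma 3.1 and Theorem 6.1 give

$$
\sup_{\alpha,\eta}(1-\rho_{\rm gr})\le\max\Big\{\sqrt{\underline\alpha(1-\gamma)},\ K_{\underline\alpha}(1-\gamma)\Big\}.
$$

Divide by $\sqrt{1-\gamma}$, let $\gamma\to1$, and then let $\underline\alpha\to0$. ∎

### B.6 Proof of Proposition 7.1

Put $\varepsilon:=\sqrt{1-\gamma}=1-\eta$ and $\beta:=\gamma-\eta=\varepsilon\eta$. Let $E_k:=Q_k-Q^\star$. By scaling $R$ and $Q_0$ together, assume $\|E_0\|_\infty=1$. Constants below may depend on $\gamma$, but not on $R$ or $Q_0$. Define

$$
x_k:=E_k(1,1)-E_k(1,2),\qquad D_k:=x_k-x_{k-1},\qquad g_a:=V_{Q^\star}(1)-Q^\star(1,a).
$$

Then $\min\{g_1,g_2\}=0$. Each difference $E_k(2,a)-E_k(1,1)$ satisfies $z_{k+1}=\eta(z_k-z_{k-1})$, so it is $O(\eta^{k/2})$. Consequently,

$$
x_{j+1}=\max\{\eta D_j-\gamma g_1,\ -\beta x_j-\eta x_{j-1}-\gamma g_2\}+O(\eta^{j/2}). \tag{B.1}
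$$

Fix $k\ge4$ and let $M:=\max_{k-4\le j\le k}|x_j|$. We write $\lesssim$ for an inequality up to an additive $O(\eta^{k/2})$.

*Step 1: the first branch.* Since the maximum in (B.1) is at least its first argument,

$$
-D_j\lesssim\varepsilon x_{j-1}+\eta x_{j-2}+\gamma g_1\le M+\gamma g_1\qquad(k-2\le j\le k). \tag{B.2}
$$

The second argument at $j=k-2$ then gives

$$
S:=-x_{k-1}-\gamma x_{k-2}\lesssim\eta(M+\gamma g_1)+\gamma g_2.
$$

Subtracting $x_{k-1}$ from (B.1) at $j=k-1$ gives

$$
D_k\lesssim\max\Big\{M,\ \frac\eta\gamma S+\Big(1+\beta-\frac\eta\gamma\Big)M-\gamma g_2\Big\}\lesssim M+\eta^2g_1.
$$

Here the total coefficient of $M$ in the second argument is $1+\beta-\beta/\gamma\le1$. Thus $\eta D_k-\gamma g_1\lesssim\eta M$.

*Step 2: the lower bound and the second branch.* For $j\in\{k-2,k\}$, we claim that

$$
-x_{j+1}\lesssim\eta M+\beta g_1.
$$

If $g_1=0$, this follows from the first argument of (B.1) and from (B.2). If $g_2=0$, it follows from

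$$
-x_{j+1}\lesssim\eta x_{j-1}+\min\{\gamma g_1-\eta x_j,\ \beta x_j\}\le\eta M+\beta g_1.
$$

Using the claim at $j=k-2$ and the identity $\beta+\eta^2=\eta$, we obtain $-\beta x_k-\eta x_{k-1}\lesssim\eta M+\beta g_1$. Together with Step 1, this proves

$$
|x_{k+1}|\lesssim\eta M+(1-\eta)\eta g_1.
$$

*Step 3: decay.* Fix $\omega\in(\eta^{1/5},1)$, and allow constants to depend on $\omega$. Since $\eta\omega^{-4}<\omega$ and $\sqrt\eta<\omega$, induction gives $|x_k|\le\eta g_1+C\omega^k$.

While $C\omega^k>\varepsilon g_1$, and at the first index where this fails, the bound gives $x_k=O(\omega^k)$. From that index on, if it exists, we have $g_2=0$ and $|x_k|\le g_1$. Equation (B.1) then becomes

$$
x_{k+1}=-\beta x_k-\eta x_{k-1}+O(\eta^{k/2}),
$$

whose characteristic roots have modulus $\sqrt\eta$. Hence $x_k=O(\omega^k)$ for all $k$.

Finally,

$$
E_{k+1}(1,1)=(\gamma+\eta)E_k(1,1)-\eta E_{k-1}(1,1)+O(|x_k|).
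$$

Since $(\gamma+\eta)^2=\eta(4-3\varepsilon^2-\varepsilon^3)<4\eta$, these characteristic roots also have modulus $\sqrt\eta$. Therefore $\|E_k\|_\infty=O(\omega^k)$, and $\rho_{\rm gr}\le\eta^{1/5}\le1-\varepsilon/5$. ∎
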